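# How Many Periods Must a Synthetic Control Hold Out?

Claude

*Autonomous unpublished manuscript*

### A Sharp Threshold for Time-Split Inference under Autoregressive Noise

**Abstract.** Time-split inference fits a synthetic control on early periods and assesses it on later ones. When the noise is persistent, the shocks that the weights have fitted carry over into the later periods. We determine how many held-out periods this costs. There are $J$ donors, the noise is driven by Gaussian first-order autoregressions with unknown coefficients in $[0,r]$, and the untreated gap obeys a fixed positive curvature bound. Coverage may fall short of its nominal level only by the probability that this bound fails. As $J$ grows with the post-treatment window fixed, the threshold is
$$n^*=\frac{\operatorname{AGM}(1,r)}{\pi(1-r)}\log J,$$
where AGM is the arithmetic–geometric mean. Slightly above $n^*$, an explicit filter gives honest intervals of bounded expected length for every fitting rule, with the noise scale unknown. Slightly below $n^*$, for diffuse rules such as the minimum-norm synthetic control, every honest interval computed from the whole panel has diverging worst-case length. The usual remedy, an excluded buffer followed by a short validation block, needs more periods, by a factor that approaches $\pi/2$ as $r\to1$.

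## 1 Introduction

A synthetic control reproduces the treated unit's early outcomes by a weighted combination of donors (Abadie et al., 2010). With many donors, part of that fit comes from the donors' transitory shocks. Spruk (2026) protects inference from this overfitting by choosing the weights on a training block and anchoring the estimate on a later validation block. Under independent Gaussian noise his interval is valid for every fitting rule and any number of donors. Three validation periods suffice.

His extension to serial dependence assumes that the memory of the noise does not reach into the training block. He notes that this fails for a persistent process, and suggests excluding some periods between the blocks as an approximate remedy. Such periods are scarce. We ask how many must be held out, and whether discarding them is the best use of them.

We answer in a model that contains his example of independent autoregressive units with coefficients in $[0,r]$. The fitted shocks leave a transient in the gap. It is a mixture of decaying exponentials and can be $\sqrt J$ times as large as the noise in the gap. Waiting for it to decay takes
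$$n^{\mathrm b}=\frac{\log J}{2\log(1/r)}$$
periods. Estimating and subtracting it is faster. A regression on suitably chosen exponentials removes it after $(1+o(1))n^*$ periods, for every fitting rule, and adds asymptotically no noise. At $r=0.5$, $n^*$ is 36 percent smaller than $n^{\mathrm b}$.

No method improves on this constant. With a fixed fraction fewer than $n^*$ periods, the worst-case length of every honest interval grows like a power of $J$. This lower bound allows the interval to use every outcome of every unit and to know a bound on the noise scale. It holds for ordinary synthetic-control weights, with or without an intercept, when ties are broken by minimum norm. It requires a positive curvature bound, and it asks for coverage also when that bound holds only with high probability.

The threshold is asymptotic. For a panel of any size we also give an interval with finite-sample coverage when the blocks are adjacent and the memory crosses the split.

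Section 2 discusses earlier work. Section 3 gives the model, the finite-sample interval and the lower bound. Section 4 constructs the filter and locates the threshold. Section 5 describes the limits of the results and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Literature

### 2.1 Synthetic Controls and Fitted Noise

Ferman and Pinto (2021) show that transitory shocks distort synthetic-control weights. Daw and Hatfield (2018) and Illenberger et al. (2020) document regression to the mean after matching on outcomes. The latter correct for it, treating the mean paths and the autocorrelation as sensitivity parameters. The transient studied here is their bias, with the means and a separate coefficient for each unit left unknown.

The closest work is Spruk (2026), from which we take the time split, the anchored estimator and the curvature restriction. That restriction goes back to Rambachan and Roth (2023). The duality between affine estimators and hardest alternatives is due to Donoho (1994), and its use for intervals follows Low (1997) and Armstrong and Kolesár (2018).

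### 2.2 Sample Splitting under Dependence

Buffers between fitting and evaluation samples are standard (Burman et al., 1994; Semenova et al., 2023; Yu et al., 2026). Lunde (2019) and Barber and Pananjady (2026) justify adjacent blocks by combining weak dependence with stability under the deletion of observations. Arguments based on mixing wait until the data have forgotten the training block. For $J$ independent autoregressions with coefficient $r$, that time is $n^{\mathrm b}$, the discrete-time analogue of the cutoff in Lachaud (2005).

### 2.3 Extrapolation of Exponentials

The rates in our filter solve a classical problem of Zolotarev (Akhiezer, 1990; Wachspress, 1966; Beckermann and Townsend, 2017). Demanet and Townsend (2019) and Brown and Grabovsky (2024) find limits to the extrapolation of analytic and completely monotone functions. Marsden and Hazan (2025) damp unknown linear dynamics with Chebyshev filters. Our filter must damp the dynamics while leaving the noise essentially unchanged, and that constraint determines the constant.

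### 2.4 Addition to the Literature

To our knowledge, the lower bound on the hold-out length over all procedures is new. So are the matching construction and the finding that the threshold lies strictly below the mixing time. The finite-sample interval covers the autoregressive case excluded in Sections 4 and 6.3 of Spruk (2026).

## 3 Theory

### 3.1 Setting and Restrictions

Unit 1 is treated and units $2,\dots,J+1$ are donors, with $J\ge2$. The training, held-out and post-treatment periods are
$$\mathcal P_1=\{1-n_0,\dots,0\},\qquad \mathcal P_2=\{1,\dots,n\},\qquad \mathcal Q=\{n+1,\dots,n+m\},$$
with $n\ge2$. Any buffer counts as part of $\mathcal P_2$. Fix a known $r\in(0,1)$ and put
$$E=[0,r],\qquad k=\frac{1-r}{1+r}.$$

**Assumption 1 (Autoregressive noise).** *Outcomes are $Y_{it}=\mu_{it}+\tau_t\mathbf 1\{i=1,\,t\in\mathcal Q\}+\varepsilon_{it}$, with arbitrary deterministic $\mu$ and $\tau$. The noise is $\varepsilon_t=\Gamma f_t$ for an unknown nonsingular matrix $\Gamma$. The $J+1$ coordinates of $f$ are independent stationary centred Gaussian processes with $\operatorname{Cov}(f_{is},f_{it})=\phi_i^{|t-s|}$ and unknown $\phi_i\in E$.*

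The target is $\theta=m^{-1}\sum_{\mathcal Q}\tau_t$. A *fitting rule* is a measurable map from the training outcomes to weights $w=(w_2,\dots,w_{J+1})$. For $t\ge1$ the gap is
$$u_t=Y_{1t}-\sum_jw_jY_{jt}=\delta_t+\tau_t\mathbf 1\{t\in\mathcal Q\}+\eta_t .$$
Here $\delta_t=\mu_{1t}-\sum_jw_j\mu_{jt}$ is the discrepancy. The noise is $\eta_t=\sum_ib_if_{it}$ with $b=\Gamma^\top(1,-w^\top)^\top$, and its scale is $\omega=\|b\|>0$. Unmarked norms are Euclidean.

Fix $C>0$. Let $\mathcal D_C$ be the set of vectors in $\mathbb R^{n+m}$ whose second differences are at most $C$ in absolute value. The level and slope are free. Define the events
$$A=\{\delta\in\mathcal D_C\},\qquad A_1=A\cap\{\omega\le1\}.$$

**Definition 1 (Honesty and length).** *Fix a fitting rule and $0<\alpha\le1/4$. An interval $\mathcal I$, which may be any measurable function of the whole panel, is* honest *if*
$$P(\theta\notin\mathcal I)\le\alpha+P(A^c)\tag{1}$$
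*for every law $P$ in Assumption 1. It is* honest at unit scale *if this holds with $A_1$ in place of $A$. Its worst-case length is $\mathcal L(\mathcal I)=\sup_P\mathbb E_P[\,|\mathcal I|\,\mathbf 1_{A_1}]$.*

Honesty at unit scale is the weaker requirement, since it lets the analyst assume $\omega\le1$.

**Remark 1 (The coverage requirement).** Condition (1) is the guarantee in Remark 1 of Spruk (2026). His Definition 1 asks only for coverage under laws with $P(A)=1$, and we do not claim our lower bounds for that smaller class. The training outcomes have a positive density, so $P(A)=1$ forces the restriction to hold at almost every conceivable training sample. Weights fitted to simulated data would then satisfy it, and the training block would serve no purpose.

### 3.2 The Anchored Estimator

An anchor $\lambda\in\mathbb R^n$ gives the contrast $p=(-\lambda,m^{-1}\mathbf 1_m)$ and the estimator $\langle p,u\rangle$. Its curvature bias is at most
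$$B_C(p)=\sup_{\delta\in\mathcal D_C}|\langle p,\delta\rangle|.$$
This is finite exactly when $p$ is *trend-balanced*, that is, orthogonal to constant and linear sequences. Identify $p$ with the polynomial $p(z)=\sum_{t=1}^{n+m}p_tz^t$ and write $\|p\|_E=\max_E|p|$. Then
$$\mathbb E[\langle p,\eta\rangle\mid f_s,\ s\le0]=\sum_ib_if_{i0}\,p(\phi_i),\qquad 
\Big|\sum_ib_if_{i0}\,p(\phi_i)\Big|\le\omega\|f_0\|\,\|p\|_E .\tag{2}$$
Since $\|f_0\|$ is about $\sqrt J$, memory adds a third term to the usual trade-off between bias and noise. For $0\le g\le n-2$ define
$$V_g=\min_{\lambda:\ \lambda_1=\dots=\lambda_g=0}\Big\{B_C(p)+\|p\|+\sqrt J\,\|p\|_E\Big\}.\tag{3}$$
This is a convex programme, and $V_0$ is its unconstrained value.

### 3.3 Finite-Sample Inference

Fix a trend-balanced $p$. Let $q_1,\dots,q_\nu$, $\nu\ge1$, be fixed orthonormal vectors supported on $\mathcal P_2$ and orthogonal to $p$ and to constant and linear sequences. Put $\widehat\omega(u)^2=\nu^{-1}\sum_i\langle q_i,u\rangle^2$.

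**Proposition 1 (Validity with adjacent blocks).** *Let $c_\alpha$ be the $1-\alpha$ quantile of*
$$\frac{\|p\|_E\,(\chi^2_{J+1})^{1/2}+k^{-1/2}\|p\|\,|Z|}{(k\chi^2_\nu/\nu)^{1/2}},$$
*where $Z$ is standard normal and the three variables are independent. Under Assumption 1, the interval $\langle p,u\rangle\pm\{B_C(p)+c_\alpha\widehat\omega(u)\}$ is honest for every fitting rule.*

The critical value depends only on known quantities. It can grow like $\sqrt J$, and the next result shows that the term responsible cannot be avoided.

### 3.4 A Lower Bound for All Intervals

A rule that ignores the data fits no noise, so a lower bound needs a condition on the rule. Ours says that, on one test design, the rule uses spread-out weights to track a treated unit that differs from its donors.

**Assumption 2 (Diffuse fit).** *The training length satisfies $2\le n_0\le J^{1/3}$. There are constants $D,\underline y>0$ and, for each large $J$, a number $\varsigma>0$ and vectors $y^\circ,y\in\mathbb R^{\mathcal P_1}$ with two properties.*

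*First, $y(\phi):=\sum_{s\in\mathcal P_1}y_s\phi^{-s}\ge\underline y$ on $E$.*

*Second, let $a>0$ be arbitrary, let the $X_{is}$ be independent standard normal variables, and apply the rule to*
$$Y_{1s}=a(\sqrt J\,y^\circ_s+X_{1s}),\qquad Y_{js}=a\varsigma X_{js}\quad(j\ge2).$$
*Then, with probability at least $0.99$,*
$$\varsigma\|w\|\le D,\qquad \max_{s\in\mathcal P_1}\Big|\varsigma\sum_jw_jX_{js}-\sqrt J\,y_s\Big|\le D\log J.\tag{4}$$

**Proposition 2 (Standard rules are diffuse).** *Let $2\le n_0\le J^{1/3}$. Consider the rule that minimises the squared training error and breaks ties by the smallest $\|w\|$. It satisfies Assumption 2 when the weights are (a) in the simplex, (b) in the simplex with a free intercept, or (c) unrestricted, without an intercept.*

**Theorem 1 (Optimal length).** *Let Assumption 1 hold.*

*(i) For every fitting rule, some interval that is honest at unit scale has $\mathcal L\le c_1V_0$, where $c_1$ depends only on $\alpha$ and $r$.*

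*(ii) Let Assumption 2 hold. For all large $J$ and all $n\ge2$, $m\ge1$, every interval that is honest at unit scale has*
$$\mathcal L\ge\frac{c_2V_0}{\log(J+n+m)},$$
*where $c_2>0$ depends only on $r,C,D,\underline y$. If the interval does not use $Y_{11},\dots,Y_{1g}$, where $g\le n-2$, then $V_0$ may be replaced by $V_g$.*

Thus, for diffuse rules and a known bound on the scale, anchored estimators are optimal up to a logarithm. One might hope to do better by estimating the persistence from the many donors. The proof rules this out. It builds two mixtures of admissible laws under which the donors' outcomes have exactly the same distribution, although the persistence of their noise differs.

## 4 The Hold-Out Threshold

### 4.1 Filtering the Buffer

Let $K=\int_0^1\{(1-t^2)(1-k^2t^2)\}^{-1/2}dt$, and let $K'$ be the same integral with modulus $k'=\sqrt{1-k^2}$. Define
$$n^*=\frac{\log J}{4kK}=\frac{\operatorname{AGM}(1,r)}{\pi(1-r)}\log J.\tag{5}$$
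The two forms agree by Gauss's formula $K=\pi/\{2\operatorname{AGM}(1+k,1-k)\}$. With dn the Jacobi elliptic function, set
$$d=\Big\lceil\frac{K'\log J}{2\pi K}\Big\rceil,\qquad s_j=\operatorname{dn}\Big(\frac{(2j-1)K'}{2d};k'\Big),\qquad x_j=\frac{1-s_j}{1+s_j},\qquad j=1,\dots,d.$$
The $s_j$ are distinct points of $(k,1)$, so the $x_j$ are distinct points of $(0,r)$.

The filter uses the first $g\le n$ held-out periods. Regress the $g-2$ second differences of $u_1,\dots,u_g$ on the second differences of the $d$ sequences $(x_j^t)_{t=1}^g$. With least-squares coefficients $\widehat c_j$, put
$$\widetilde u_t=u_t-\sum_{j=1}^d\widehat c_jx_j^t,\qquad t>g.\tag{6}$$
Write $\widetilde\delta$ and $\widetilde\eta$ for the same linear map applied to $\delta$ and $\eta$.

**Theorem 2 (Decoupling before mixing).** *Let Assumption 1 hold and let the fitting rule be arbitrary. Suppose $\Delta=g-n^*-2-2/k>0$, put*
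$$\sigma=\frac k2\sqrt{\Delta/g},\qquad \epsilon=\sigma^{-3}e^{-3\sigma\Delta/2},$$
*and suppose $\epsilon\le1$. Then the regression has full rank and the following hold.*

*(i) On $A$, the second differences of $\widetilde\delta$ are bounded by $C(1+2\sqrt g\,\epsilon)$.*

*(ii) There is a copy $f^*$ of $(f_t)_{t\ge0}$, independent of the training outcomes, such that $\eta_t^*=\sum_ib_if^*_{it}$ satisfies*
$$\mathbb E\sum_{t>g}|\widetilde\eta_t-\eta^*_t|/\omega\le24\epsilon/k .$$

*(iii) Replacing $\widetilde\eta$ by $\eta^*$ changes the joint law of the training outcomes and $(\widetilde u_t)_{t>g}$ by at most $10k^{-3/2}\epsilon$ in total variation.*

*As $J\to\infty$, $\sqrt g\,\epsilon\to0$ uniformly over $g\ge n^*+\sqrt{n^*}$.*

Given the training block, $\eta^*$ is centred Gaussian and its correlation matrix has eigenvalues in $[k,1/k]$. This is the condition assumed in Section 4 of Spruk (2026). The filter delivers it, up to a vanishing error, before the raw transient has died out.

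A buffer multiplies the transient $\phi^t$ by $\phi^g$. Our filter is built on
$$\Psi(z)=\prod_{j=1}^d\frac{z-x_j}{1-x_jz},\tag{7}$$
which, like $z^g$, has modulus one on the unit circle. It is at most $2/\sqrt J$ on $E$, yet its largest group delay, $\sum_j1/s_j$, is at most $n^*+2/k$.

### 4.2 The Sharp Constant

**Theorem 3 (Hold-out threshold).** *Fix $r,C,m,\alpha$, let Assumption 1 hold, and let $J\to\infty$ with $n$ depending on $J$.*

*(i) Fix $\ell\ge3$. Fix $p,q_1,\dots,q_\nu$ as in Section 3.3, supported on the last $\ell$ held-out periods and $\mathcal Q$. Suppose $g=n-\ell\ge n^*+\sqrt{n^*}$. Then, for a deterministic $o(1)$ term and all large $J$, the interval*
$$\langle p,\widetilde u\rangle\pm(1+o(1))\Big\{B_C(p)+k^{-1}t_{\nu,1-\alpha/2}\,\|p\|\,\widehat\omega(\widetilde u)\Big\}\tag{8}$$
*is honest for every fitting rule, and $\mathcal L=O(1)$ uniformly over rules.*

*(ii) Let Assumption 2 hold and $n+m<n^*$. For some $c>0$ and all large $J$, every interval that is honest at unit scale has*
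$$\mathcal L\ge\frac{c}{(\log J)^{3/2}}\exp\Big\{\frac{k^2(n^*-n-m)^2}{64\pi n^*}\Big\}.$$
*The bound diverges if $n\le n^*-\sqrt{n^*}\log n^*$. It is at least a positive power of $J$ if $n\le(1-\kappa)n^*$ for a fixed $\kappa>0$.*

*(iii) Let Assumption 2 hold, let $g\le(1-\kappa)n^{\mathrm b}$ for a fixed $\kappa>0$, and let $2\le n-g=o(\log J)$. Every interval that is honest at unit scale and discards periods $1,\dots,g$ has $\mathcal L\ge J^{\kappa/2-o(1)}$.*

*(iv) For every $r$, $2/\pi<n^*/n^{\mathrm b}<1$. The ratio tends to $2/\pi$ as $r\to1$.*

Part (i) can be applied with $\ell=3$, the least-squares trend anchor and $q_1=(1,-2,1)/\sqrt6$. Between $n^*$ and $n^{\mathrm b}$, filtering the early periods therefore gives bounded length, while discarding them gives polynomial length. Table 1 shows that the saving is about a third over a wide range of persistence.

**Table 1.** Held-out periods per unit of $\log J$

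| $r$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Optimal, $n^*/\log J$ | 0.150 | 0.272 | 0.464 | 0.895 | 3.022 |
| Buffer, $n^{\mathrm b}/\log J$ | 0.217 | 0.415 | 0.721 | 1.402 | 4.746 |
| Ratio | 0.69 | 0.65 | 0.64 | 0.64 | 0.64 |

## 5 Discussion

The lower bounds concern the worst case. For simplex weights, the unfavourable panels have donors whose noise is of order $\sqrt J$ times that of the treated unit, as when an aggregate is compared with many small units. For unrestricted weights the units are comparably noisy and the treated unit lies far outside the donors' range. The donors' individual mean paths are rough in both cases. Sparse weights, or smoothness imposed on every donor, may allow shorter hold-outs.

The threshold is asymptotic in $\log J$, and the constants in its error terms are crude. With a few dozen donors, the applicable result is Proposition 1, with the anchor guided by (3). We have not determined the exact power of $J$ below the threshold, nor treated non-Gaussian noise or autoregressions with complex roots.

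## 6 Conclusion

Under independent noise, the number of periods that a time split must hold out does not depend on the donor pool. Under heterogeneous autoregressive noise this is no longer so. An honest interval of bounded length for every fitting rule requires $(1+o(1))n^*$ periods, and a regression on exponentials attains that number. Some of the periods that a buffer would discard can thus be saved, and Theorem 3 says how many.

## Appendix A. Proofs

Let $R_\phi=(\phi^{|t-s|})$. For $\phi\in E$, the bounds on the autoregressive spectral density give $kI\preceq R_\phi\preceq k^{-1}I$. Schur complements inherit these bounds. Hence, given $f$ up to any time $g\ge0$, the vector $(\eta_t)_{t>g}$ is Gaussian with a covariance $\Sigma$ satisfying
$$k\omega^2I\preceq\Sigma\preceq k^{-1}\omega^2I.\tag{9}$$
We also use that two Gaussian laws with covariance $\Sigma$ and means differing by $e$ are within $\|\Sigma^{-1/2}e\|/\sqrt{2\pi}$ in total variation.

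### Proof of Proposition 1

Let $\zeta$ be centred Gaussian with covariance satisfying (9). We first show that, for every fixed vector $v$ and constants $\kappa\ge0$, $c>0$,
$$P\{\kappa\omega+|\langle p,\zeta\rangle|>c\,\widehat\omega(\zeta+v)\}\le P\{\kappa+k^{-1/2}\|p\||Z|>c\,(k\chi_\nu^2/\nu)^{1/2}\}.\tag{10}$$
For a unit vector $q$ in the span of the $q_i$, orthogonality to $p$ gives
$$\operatorname{Var}(\langle q,\zeta\rangle\mid\langle p,\zeta\rangle)=\min_x\operatorname{Var}\langle q-xp,\zeta\rangle\ge k\omega^2 .$$
Given $\langle p,\zeta\rangle$, the vector $(\langle q_i,\zeta+v\rangle)_i$ is therefore distributed as $N(0,k\omega^2I)$ plus an independent vector. Shifting a centred Gaussian vector cannot raise the probability of a centred ball (Anderson, 1955). So $\widehat\omega(\zeta+v)$ conditionally dominates $\omega(k\chi^2_\nu/\nu)^{1/2}$ in distribution. Together with $\operatorname{Var}\langle p,\zeta\rangle\le\omega^2\|p\|^2/k$, this proves (10).

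Now condition on $(f_s)_{s\le0}$ and let $\zeta$ be $\eta$ minus its conditional mean. On $A$, (2) gives
$$|\langle p,u\rangle-\theta|\le B_C(p)+\omega\|f_0\|\|p\|_E+|\langle p,\zeta\rangle| .$$
Apply (10) with $\kappa=\|f_0\|\|p\|_E$ and integrate over $\|f_0\|^2\sim\chi^2_{J+1}$. The result is $P(\theta\notin\mathcal I,\,A)\le\alpha$. ∎

### Proof of Proposition 2

Take $y^\circ_s=\frac12\mathbf 1\{s=0\}$. Write $X_j=(X_{js})_{s\in\mathcal P_1}$ and let $\bar X$ be its average over donors. Let $\xi_j$ be the sign vector of $X_j$ minus the donors' average sign vector, and put $M=J^{-1}\sum_{j\ge2}X_j\xi_j^\top$.

By sub-Gaussian tail bounds, the entries of $M-\sqrt{2/\pi}\,I$, $\bar X$, $X_1/\sqrt J$ and the average sign vector are uniformly $O_p(\sqrt{\log J/J})$. Since $n_0\le J^{1/3}$, the vector
$$c=M^{-1}(y^\circ+X_1/\sqrt J-\bar X)$$
satisfies $\|c\|_1\to\sqrt{\pi/8}<1$ in probability. With probability tending to one, the weights $w_j^0=(1+c^\top\xi_j)/J$ therefore lie in $[0,2/J]$. They sum to one, so $\|w^0\|^2\le2/J$, and they satisfy $\sum_jw^0_jX_j=y^\circ+X_1/\sqrt J$.

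(a) Take $\varsigma=\sqrt J$ and $y=y^\circ$. Since $w^0$ fits exactly, so does $w$, and $\|w\|\le\|w^0\|$. The maximum in (4) equals $\max_s|X_{1s}|=o_p(\log J)$.

(b) Take $\varsigma=\sqrt J$ and $y_s=y_s^\circ-1/(2n_0)$. Then $y(\phi)\ge(1-r)/4$ because $n_0\ge2$. Again $\|w\|\le\|w^0\|$, and $w$ fits the de-meaned path exactly. With $\check X_i$ the time average of $X_i$,
$$\sqrt J\sum_jw_jX_{js}-\sqrt Jy_s=X_{1s}-\check X_1+\sqrt J\sum_jw_j\check X_j .$$
The weights depend only on the de-meaned paths, which are independent of the $\check X_j$. The last term is thus $O_p(1)$, and (4) follows.

(c) Take $\varsigma=1$ and $y=y^\circ$, and argue as in (a) with the exact fit $\sqrt J\,w^0$. ∎

### Proof of Theorem 1

For (i), let $p$ attain $V_0$. Centre the interval at $\langle p,u\rangle$ and give it the radius
$$B_C(p)+\sqrt{2(J+1)/\alpha}\,\|p\|_E+z_{1-\alpha/4}\,k^{-1/2}\|p\| .$$
It is honest at unit scale by (2), (9) and Markov's inequality for $\|f_0\|^2$.

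We prove (ii) for general $g\ge0$. Put $\Lambda=\log(J+n+m)$.

*Step 1: a hard direction.* Let $\mathcal K\subset\mathbb R^{n+m}$ consist of the vectors
$$v_t=\delta^0_t+e_t+\sqrt J\int_E\phi^t\,d\varrho(\phi),\tag{11}$$
where $\delta^0\in\mathcal D_C$, $\|e\|\le1$, and $\varrho$ is a signed measure with $|\varrho|(E)\le1$. This set is convex and symmetric and contains a ball. Its support function is the objective in (3).

Let $\mathcal N=\{v:v_t=0\text{ for }g<t\le n\}$, and let $\Theta$ be the supremum of the post-treatment mean $\bar v_{\mathcal Q}$ over $\mathcal K\cap\mathcal N$. Every contrast allowed in (3) agrees with $\bar v_{\mathcal Q}$ on $\mathcal N$, so $\Theta\le V_g$. By the Hahn–Banach theorem, $v\mapsto\bar v_{\mathcal Q}$ extends from $\mathcal N$ to a functional $p$ bounded by $\Theta$ on $\mathcal K$. This $p$ vanishes for $t\le g$ and equals $1/m$ on $\mathcal Q$. Hence $\Theta=V_g$.

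Fix $v\in\mathcal N$ of the form (11) with $\bar v_{\mathcal Q}\ge V_g/2$. Let $\varrho=\varrho_+-\varrho_-$ be the Jordan decomposition.

*Step 2: two priors.* Put $\beta=\min(0.1,k\underline y)$. The measures $\beta\,d\varrho_\pm(\phi)/\{k\,y(\phi)\}$ have mass at most one. Complete them to probability measures $\pi_\pm$ by atoms at zero. For $t\ge1$,
$$k\int\phi^ty(\phi)\,d\pi_\pm=\beta\int\phi^t\,d\varrho_\pm .\tag{12}$$

Let $a\in(0,1]$ be chosen below. Under prior $\pm$, independently for each donor, draw $\phi_j\sim\pi_\pm$ and then draw $U_j\sim N(0,I-kR_{\phi_j})$ over all periods. Set
$$\mu_j=a\varsigma U_j,\qquad \varepsilon_j=a\varsigma\sqrt k\,f_j .$$
The treated unit has independent $N(0,a^2)$ noise and training means $a\sqrt Jy^\circ$. Its later means are
$$\mu^\pm_{1t}=-a\beta\Big\{\sqrt J\int\phi^t\,d\varrho_\pm\ \pm\ \tfrac12\delta^0_t\Big\},\qquad t\ge1 .$$
The effects are $\tau_t^+=a\beta v_t$ and $\tau_t^-=0$. Every draw from either prior is a law in Assumption 1, and $\theta^+-\theta^-\ge a\beta V_g/2$. Write $P_\pm$ for the joint law of the draw and the data.

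*Step 3: the data hardly distinguish the priors.* Given $\phi_j$, the vector $X_j=U_j+\sqrt kf_j$ is $N(0,I)$. So the donors' outcomes $a\varsigma X_j$ are independent of the $\phi_j$ and have the same law under both priors. They are also independent of the treated unit. The training outcomes follow the design of Assumption 2.

By (11) and $v\in\mathcal N$, the treated unit's expected observed outcomes under the two priors differ by $a\beta e_t$ for $t>g$. The two laws of the data used by the interval are thus within $\beta/\sqrt{2\pi}<0.04$ in total variation.

*Step 4: the restrictions hold with high probability.* For large $J$, with probability at least $0.98$, both (4) and $\max_{j\ge2,\,s\le0}|X_{js}|\le3\sqrt{\log J}$ hold. Condition on training outcomes with these properties. The donors remain independent, with $\phi_j\sim\pi_\pm$.

For $s\le0<t$ we have $\operatorname{Cov}(U_{jt},X_{js}\mid\phi_j)=-k\phi_j^{t-s}$. Hence
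$$U_{jt}=-k\sum_{s\le0}\phi_j^{t-s}X_{js}+N_{jt},$$
where, given $\phi_j$ and the training outcomes, $N_{jt}$ is centred Gaussian with variance at most one. The first term is bounded by $3\sqrt{\log J}/(1-r)$.

By (4) and (12), the conditional mean of $\varsigma\sum_jw_jU_{jt}$ is within $D\log J/(1-r)$ of $-\beta\sqrt J\int\phi^td\varrho_\pm$. By Hoeffding's lemma, the centred sum is sub-Gaussian with variance proxy $D^2\{1+9\log J/(1-r)^2\}$. A union bound over $t$ gives, with conditional probability at least $0.99$,
$$\max_{1\le t\le n+m}\big|\delta_t\pm\tfrac12a\beta\delta_t^0\big|\le c_3a\Lambda,$$
where $c_3$ depends only on $D$ and $r$. Also $\omega^2=a^2(1+k\varsigma^2\|w\|^2)\le a^2(1+D^2)$.

Choose $a=\Lambda^{-1}\min\{C/(8c_3),(1+D^2)^{-1/2}\}$. On the events above, $\omega\le1$ and the second differences of $\delta$ are bounded by $C/2+4c_3a\Lambda\le C$. Thus $P_\pm(A_1^c)\le0.03$.

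*Step 5: conclusion.* Averaging the honesty inequality over each prior gives $P_\pm(\theta^\pm\notin\mathcal I)\le\alpha+0.03$. By Step 3,
$$P_-(\theta^+\in\mathcal I,\ \theta^-\in\mathcal I,\ A_1)\ge1-2(\alpha+0.03)-0.04-0.03\ge\tfrac13 .$$
A supremum over laws is at least the prior average, so $\mathcal L\ge a\beta V_g/6$. ∎

### Proof of Theorem 2

We use Zolotarev's solution in the following form. For the nodes $s_j$ of Section 4.1,
$$\max_{k\le s\le1}\prod_{j=1}^d\Big|\frac{s_j-s}{s_j+s}\Big|\le2e^{-\pi dK/K'} .$$
These nodes are the optimal ones (Wachspress, 1966; Akhiezer, 1990). The square of the left side is the Zolotarev number of $[-1,-k]$ and $[k,1]$, and the bound is Corollary 3.2 of Beckermann and Townsend (2017).

Under $z=(1-s)/(1+s)$, the function (7) becomes $\prod_j(s_j-s)/(s_j+s)$ and $E$ becomes $[k,1]$. The choice of $d$ therefore gives $\|\Psi\|_E\le2/\sqrt J$.

*Step 1: the delay of $\Psi$.* On $[0,K']$ the function $1/\operatorname{dn}(\cdot\,;k')$ increases from $1$ to $1/k$. Its integral is $\int_0^{\pi/2}(1-k'^2\sin^2\vartheta)^{-1}d\vartheta=\pi/(2k)$. Comparing the sum with the integral and using $K'\ge\pi/2$,
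$$S:=\sum_j\frac1{s_j}\le\frac{\pi d}{2kK'}+\frac1k\le n^*+\frac2k .$$
Put $T=g-2$. Then $T-S\ge\Delta$ and $T>S\ge d$. The design is a Vandermonde matrix with rescaled columns, so it has full rank.

Let $R=(1+\sigma)/(1-\sigma)$. Since $\sigma\le k/2$, we have $1-rR\ge k/2$. Using $x\le\operatorname{artanh}x\le x+x^3$ on $[0,1/2]$ and $S\sigma^2/k^2\le\Delta/4$,
$$\log\{\Psi(R)R^{-T}\}=2\sum_j\operatorname{artanh}\frac\sigma{s_j}-2T\operatorname{artanh}\sigma\le2\sigma\Big\{S+\frac{S\sigma^2}{k^2}-T\Big\}\le-\frac32\sigma\Delta .$$
That is,
$$\Psi(R)R^{-T}\le\sigma^3\epsilon\le1/8 .\tag{13}$$
On $|z|=R$ we have $|z-x|^2-|1-xz|^2=(R^2-1)(1-x^2)$. So each factor of $|\Psi|$ is largest at $z=R$, and $|\Psi|\le\Psi(R)$ on that circle.

*Step 2: exponential sums concentrate before $T$.* Let $y_i=\sum_ja_jx_j^i$ for $i\ge0$, with real $a_j$. Its generating function is $Y(z)=\sum_ja_j/(1-x_jz)$. The ratio $Y/\Psi$ is analytic on $|z|\ge1$, including infinity. Its mean square on $|z|=R$ is therefore at most its mean square on $|z|=1$, where $|\Psi|=1$. Parseval's identity gives the Bernstein–Walsh type inequality
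$$\sum_iy_i^2R^{2i}\le\Psi(R)^2\sum_iy_i^2 .$$
By (13), the terms $i\ge T$ carry at most $1/64$ of $\sum_iy_i^2$. Consequently, for every $i$,
$$|y_i|\le2\sigma^3\epsilon R^{T-i}\Big(\sum_{l<T}y_l^2\Big)^{1/2}.\tag{14}$$

*Step 3: the filter has small coefficients.* Write $\nabla_iu=u_{i+3}-2u_{i+2}+u_{i+1}$. The term subtracted in (6) equals $\sum_{i=0}^{T-1}G_{ti}\nabla_iu$ for a deterministic vector $G_t$.

The fitted second differences $y_i=\sum_j\widehat c_jx_j^{i+1}(1-x_j)^2$ form an exponential sum. Because least squares is a projection, $\sum_{i<T}y_i^2\le\sum_{i<T}(\nabla_iu)^2$. Moreover,
$$\sum_j\widehat c_jx_j^t=\sum_{l\ge0}(l+1)\,y_{t-1+l}.$$
By (14) and $1-1/R\ge\sigma$, it follows that $\|G_t\|\le2\sigma\epsilon R^{g-t}$. Since $\sum_{t>g}R^{g-t}\le1/(2\sigma)$,
$$\sum_{t>g}\|G_t\|\le\epsilon.\tag{15}$$
On $A$ we have $|\widetilde\delta_t-\delta_t|\le C\sqrt g\,\|G_t\|$, which proves (i).

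*Step 4: the filter removes every transient.* Put $G_t(z)=\sum_iG_{ti}z^i$. The filter maps the sequence $(\phi^t)$ to $(H_t(\phi))_{t>g}$, where
$$H_t(z)=z^t-z(1-z)^2G_t(z).$$
The regression fits each sequence $(x_j^t)$ exactly, so $H_t(x_j)=0$ and $H_t/\Psi$ is analytic on the closed unit disc. For $x\in E$, Cauchy's formula gives
$$H_t(x)=\Psi(x)\Big\langle H_t,\frac{\Psi}{1-xz}\Big\rangle,$$
with the normalised $L^2$ inner product on the unit circle.

The term $z^t$ contributes to this inner product the $t$-th Taylor coefficient of $\Psi/(1-xz)$. By Cauchy's estimate on $|z|=R$ and (13), its modulus is at most $(2/k)\sigma^3\epsilon R^{g-t}$. By Cauchy–Schwarz, the other term contributes at most $4\|G_t\|/\sqrt{1-r^2}\le4\|G_t\|/\sqrt k$. Summing over $t$ and using (15),
$$\sum_{t>g}\|H_t\|_E\le\frac{5\epsilon}k\|\Psi\|_E\le\frac{10\epsilon}{k\sqrt J}.\tag{16}$$

*Step 5: coupling.* Let $f_0^*\sim N(0,I)$ be independent of $f$, and put $f^*_{it}=f_{it}+\phi_i^t(f^*_{i0}-f_{i0})$ for $t\ge1$. This process starts at $f_0^*$ and uses the innovations of $f$ after time zero. It is therefore a copy of $(f_t)_{t\ge0}$ independent of the training outcomes. By linearity,
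$$e_t:=\widetilde\eta_t-\eta_t^*=\sum_ib_iH_t(\phi_i)(f_{i0}-f^*_{i0})-\sum_{l<T}G_{tl}\nabla_l\eta^* .$$
The first sum is at most $\omega\|H_t\|_E\|f_0-f_0^*\|$ in absolute value. Given the training outcomes, the second is centred with standard deviation at most $4\omega\|G_t\|/\sqrt k$. By (15) and (16),
$$\mathbb E\sum_{t>g}\frac{|e_t|}\omega\le\sqrt{2(J+1)}\,\frac{10\epsilon}{k\sqrt J}+\frac{4\epsilon}{\sqrt k}\le\frac{24\epsilon}k,$$
which is (ii).

Condition on $f_0^*$ and $(f_s)_{s\le g}$. This fixes $e$ and the training outcomes. The vectors $\widetilde\eta$ and $(\eta_t^*)_{t>g}$ are then Gaussian, with a common covariance satisfying (9) and means differing by $e$. Their conditional distance in total variation is at most $\|e\|/(\omega\sqrt{2\pi k})$. Taking expectations proves (iii).

Finally, $g\ge n^*+\sqrt{n^*}$ implies $g-n^*\ge\sqrt g-1$, so $\Delta\ge\sqrt g/2$ for large $J$. Then $\sqrt g\,\epsilon\le c\,g^{5/4}\exp(-c'g^{1/4})$ for positive constants depending only on $k$. This tends to zero. ∎

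### Proof of Theorem 3

*Part (i).* Put $\widetilde C=C(1+2\sqrt g\,\epsilon)$ and $\alpha_0=\alpha-10k^{-3/2}\epsilon$. Use the radius
$$B_{\widetilde C}(p)+k^{-1}t_{\nu,1-\alpha_0/2}\|p\|\,\widehat\omega(\widetilde u).$$
Since $\widetilde C\to C$ and $\alpha_0\to\alpha$, this interval is contained in one of the form (8).

Suppose first that $\widetilde\eta$ is replaced by $\eta^*$. On $A$ the bias is at most $B_{\widetilde C}(p)$, by Theorem 2(i). Inequality (10) with $\kappa=0$, applied given the training outcomes, then bounds $P(\theta\notin\mathcal I,\,A)$ by $\alpha_0$. Theorem 2(iii) turns this into the bound $\alpha$ for the actual data.

For the length, $B_C(p)$ and $\|p\|$ do not depend on $J$. On $A$ each $\langle q_i,\widetilde\delta\rangle$ is bounded, because $q_i$ is fixed and annihilates lines. The expectations of $|\langle q_i,\widetilde\eta\rangle|/\omega$ are bounded by Theorem 2(ii). Hence $\mathbb E[\widehat\omega(\widetilde u)\mathbf 1_{A_1}]=O(1)$, uniformly over laws and rules.

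*Part (ii).* Every contrast $p$ is a polynomial of degree $M=n+m<n^*$ with leading coefficient $1/m$. Put
$$W=\max\Big\{\max_{|z|=1}|p(z)|,\ \sqrt J\,\|p\|_E\Big\}.$$
The objective in (3) is at least $W/\sqrt M$. By Theorem 1(ii) it suffices to prove
$$\log(mW)\ge\frac{k^2(n^*-M)^2}{64\pi n^*}.\tag{17}$$

Set $z=(1-s)/(1+s)$. The unit disc corresponds to $\operatorname{Re}s>0$, the set $E$ to $[k,1]$, and $z=\infty$ to $s=-1$. The function
$$v(s)=\log\frac{|p(z)|}{W|z|^M}$$
is subharmonic for $s\ne1$, and $v(-1)=-\log(mW)$. By the maximum principle, $v\le0$ on $\operatorname{Re}s\le0$. We show that $v$ is strictly negative just to the right of the origin.

The Schwarz–Christoffel integral
$$F(s)=\int_0^s\{(1-\zeta^2/k^2)(1-\zeta^2)\}^{-1/2}d\zeta$$
maps the first quadrant onto a rectangle. The imaginary axis goes to the side $\operatorname{Re}F=0$, and $[k,1]$ goes to the side $\operatorname{Re}F=kK$. The rest of the positive axis goes to the horizontal sides. By reflection, $\operatorname{Re}F/(kK)$ is the harmonic measure of $[k,1]$ in the slit right half-plane.

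Now $\log|p/W|$ is at most zero on the imaginary axis and at most $-\frac12\log J=-2kKn^*$ on $[k,1]$. The maximum principle gives
$$v(s)\le-2n^*\operatorname{Re}F(s)+2M\operatorname{Re}\operatorname{artanh}s,\qquad\operatorname{Re}s\ge0,\ |s|<k .$$

Define $\rho>0$ by $\rho^2=k^2(n^*-M)/(32n^*)$, so that $2\rho\le k/2$. For $|\zeta|\le2\rho$, comparison of power series gives
$$|F'(\zeta)-1|\le(1-|\zeta|^2/k^2)^{-1}-1\le8\rho^2/k^2 .$$
The same bound holds for the derivative of artanh. Both functions are imaginary on the imaginary axis. Integrating horizontally from that axis, for $|s|\le2\rho$ and $\operatorname{Re}s\ge0$,
$$v(s)\le-2\{n^*-M-16n^*\rho^2/k^2\}\operatorname{Re}s=-(n^*-M)\operatorname{Re}s .$$

For real $|y|\le\rho$, apply the sub-mean inequality on the circle of radius $\rho$ about $iy$. The left half of the circle contributes at most zero, so $v(iy)\le-(n^*-M)\rho/\pi$. The Poisson inequality in the left half-plane, with $\arctan\rho\ge\pi\rho/4$, gives
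$$v(-1)\le\frac1\pi\int_{\mathbb R}\frac{v(iy)}{1+y^2}\,dy\le-\frac{2(n^*-M)\rho\arctan\rho}{\pi^2}\le-\frac{(n^*-M)\rho^2}{2\pi}.$$
This is (17).

*Part (iii).* A contrast allowed in $V_g$ equals $z^{g+1}$ times a polynomial of degree $N=n+m-g-1=o(\log J)$ with leading coefficient $1/m$. By Chebyshev's theorem, a monic polynomial of degree $N$ has maximum modulus at least $(h/4)^N$ on an interval of length $h$. Applying this on $[r-h,r]$ gives
$$V_g\ge\sqrt J\,(r-h)^{g+1}(h/4)^N/m .$$
Let $J\to\infty$ and then $h\to0$. This yields $V_g\ge J^{\kappa/2-o(1)}$, and Theorem 1(ii) completes the proof.

*Part (iv).* Since $\log(1/r)=2\operatorname{artanh}k$, the ratio is $n^*/n^{\mathrm b}=\operatorname{artanh}(k)/(kK)$. The comparison of these functions is classical. With $a_j=4^{-j}\binom{2j}j$,
$$K=\frac\pi2\sum_{j\ge0}a_j^2k^{2j},\qquad\frac{\operatorname{artanh}k}k=\sum_{j\ge0}\frac{k^{2j}}{2j+1}.$$
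By Wallis's product, the coefficient ratio $\frac\pi2(2j+1)a_j^2$ decreases strictly from $\pi/2$ to $1$. This gives both inequalities. The limit follows because $k\to0$ as $r\to1$. ∎
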